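# Two Covariance Norms Set the Sample Size: Uniform Convergence under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for classifiers trained on dependent data usually multiply the dimension by a measure of dependence. We determine, up to logarithms, the worst-case sample size for uniform convergence when the samples are jointly Gaussian with a common marginal and their dependence is otherwise arbitrary. Let $\kappa$ be the operator norm of the expected Gram matrix of $m$ whitened samples in $\mathbb R^d$, and let $\nu$ be the operator norm of their joint covariance. First, the empirical probabilities of all halfspaces, and of their bounded Boolean combinations, converge uniformly at rate $\widetilde O(\sqrt{(\kappa+\nu)/m})$. No mixing, stationarity or dependency graph is assumed. Standard concentration gives $d\nu$ in place of $\kappa+\nu$, which can be larger by a factor of order $d$. Second, every hypothesis with zero training error has test error at most $(\kappa+\nu)m^{-1+o(1)}$. Third, neither norm can be dropped, and convergence of the sample mean and covariance does not suffice. We give consequences for relational data and for data augmentation by arbitrary finite groups.

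## 1 Introduction

Training examples often share their randomness. Rows of a joined table reuse the same attributes, neighborhoods in a graph overlap, and augmented examples are transformations of a few originals. General learning theory responds by dividing the sample size by a dependence factor, such as a mixing time or a chromatic number. For halfspaces in $\mathbb R^d$, the required sample size becomes $d$ times that factor. In the examples above the factor can itself be of order $d$, so the theory asks for $d^2$ samples. The problem is to find the true requirement for the 0–1 loss when the pattern of dependence is unrestricted.

For jointly Gaussian samples $X_1,\dots,X_m\sim\mathcal N(0,I_d)$, two kinds of dependence must be distinguished. Samples may point in similar directions. They may also contain the same random variable in unrelated directions. These effects are measured by
$$
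\kappa=\big\|(\mathbb E\langle X_i,X_j\rangle)_{i,j\le m}\big\|,\qquad 
\nu=\|\operatorname{Cov}(X_1,\dots,X_m)\|,\qquad \Lambda=\kappa+\nu .
$$
Independent samples have $\kappa=d$ and $\nu=1$. Standard concentration gives uniform convergence once $m\gg d\nu$. We always have $\Lambda\le(d+1)\nu$, and there are natural designs with $\Lambda=2d$ and $d\nu=d^2$.

The paper has three main results. First, halfspaces satisfy the Vapnik–Chervonenkis bound with $\Lambda$ in place of the dimension, up to logarithms, for every such design. Second, a relative version gives the fast rate $\Lambda m^{-1+o(1)}$ for consistent hypotheses. Third, explicit designs show that both $m\gg\kappa$ and $m\gg\nu$ are necessary.

The proof reveals the data through a sequence of noisy linear observations adapted to the hypothesis. Early observations cause large fluctuations, but depend only on a short description of the hypothesis. Later observations need longer descriptions and cause smaller fluctuations. The product of description length and variance stays near $\Lambda$ throughout.

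## 2 Related Work

The theorem of Vapnik and Chervonenkis (1971) extends to mixing sequences by blocking (Yu 1994; Mohri and Rostamizadeh 2008) and to dependency graphs by coloring (Janson 2004; Usunier, Amini, and Gallinari 2005). Both methods divide the sample size by a dependence factor. Dagan et al. (2019) obtain learning guarantees under Dobrushin's condition, which requires weak dependence. For Gaussian data, the Hölder inequality of Chen, Dafnis, and Paouris (2015) and a union bound give the rate $\widetilde O(\sqrt{d\nu/m})$. This is the best previous bound we know that applies to every design considered here.

For the square loss, the mixing time can be avoided for linear systems (Simchowitz et al. 2018) or moved to lower-order terms (Ziemann and Tu 2022; Ziemann et al. 2024). Quadratic statistics of dependent Gaussian matrices are controlled by chaos inequalities (Krahmer, Mendelson, and Rauhut 2014). Our two norms are among the parameters in the matrix concentration theory of Bandeira, Boedihardjo, and van Handel (2023). Section 6 shows that control of the first two empirical moments does not imply control of halfspaces.

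Discontinuous statistics have been studied for particular structured matrices. Dirksen and Stollenwerk (2018) bound the variance of circulant sign embeddings. Dirksen, Jung, and Rauhut (2020) prove uniform one-bit recovery for circulant matrices when the sparsity is below roughly the square root of the dimension. That restriction comes from the same product of entropy and dependence. Our designs need have no Fourier structure.

Several ingredients are borrowed. Revealing a vector through Gaussian observations is stochastic localization (Eldan 2013; El Alaoui and Montanari 2022). Zhang (2026, Proposition 1) uses the posterior mean of a nonlinear Gaussian average and two posterior replicas to compute the Bayes risk of one such average. We compare replicas uniformly over a class, using the Maurey–Pisier inequality (Pisier 1986). Our weights use an exponent slightly below one, as in the contraction argument for Lewis weights of Cohen and Peng (2015).

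## 3 Dependent Gaussian Samples

A *design* is a centered, jointly Gaussian array $X=(X_1,\dots,X_m)$ with $m\ge2$ and $X_i\sim\mathcal N(0,I_d)$. Any common nondegenerate Gaussian marginal reduces to this case by an affine map. A design is *homogeneous* if its law is invariant under a transitive group of permutations of $[m]$.

Write $X_i=C_ig$ with $g$ standard Gaussian in $\mathbb R^{md}$. For $a\le d$, let $A_a$ be the matrix with rows $e_a^\top C_i$, so that $A_ag$ lists feature $a$ across the samples. Then
$$
\kappa=\Big\|\sum_aA_aA_a^\top\Big\|,\qquad \nu=\Big\|\sum_aA_a^\top A_a\Big\|=\Big\|\sum_iC_i^\top C_i\Big\|. \tag{1}
$$
Hence $d\le\kappa\le d\nu$ and $\nu\le\min(d\kappa,m)$.

Fix an integer $q\ge1$. Constants $C$ depend only on $q$ and may change between occurrences. Let $\mathcal H_q$ be the class of functions
$$
h(x)=\beta\big(\mathbf 1\{\langle\theta_1,x\rangle>t_1\},\dots,\mathbf 1\{\langle\theta_q,x\rangle>t_q\}\big),
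$$
with unit vectors $\theta_k$, real thresholds $t_k$ and $\beta:\{0,1\}^q\to\{0,1\}$. Put $P_mh=m^{-1}\sum_ih(X_i)$ and $Ph=\mathbb Eh(X_1)$.

We first treat smoothed functions. Let $\Theta$ be the set of $d\times q$ matrices whose columns have norm at most one. For measurable $f:\mathbb R^q\to[0,1]$ and $\tau\in(0,1]$, define
$$
f_\tau(z)=\mathbb Ef(z+\tau G),\qquad S(\theta)=\sum_{i\le m}f_\tau(\theta^\top X_i),\qquad G\sim\mathcal N(0,I_q).
$$
Until Theorem 2, $L$ is any number that is at least $\log(m/\tau)$ and at least a sufficiently large constant depending on $q$. We assume $\Lambda\le m$, since otherwise the upper bounds are trivial. In particular $d\le m$.

For a centered random vector $V$, write $[V]=\|\operatorname{Cov}V\|^{1/2}$. This quantity satisfies the triangle inequality and does not increase when coordinates are deleted. For a vector in blocks, $[(B_iV_i)_i]\le\max_i\|B_i\|\,[V]$. The *mean* of a seminorm is its expectation at a standard Gaussian vector.

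We use four standard facts. For Gaussian concentration, dual Sudakov and Dudley's bound, see Ledoux and Talagrand (1991).

**(F1) Concentration.** Let a centered Gaussian process $Z$ have standard deviations at most $s$. Suppose its index set is a union of $N$ sets, on each of which $\mathbb E\sup|Z|\le a$. Then, for $r\ge2$,
$$
\|\sup|Z|\|_{L^r}\le a+Cs(\sqrt{\log N}+\sqrt r).
$$

**(F2) Dual Sudakov and Dudley.** Let a seminorm on $\mathbb R^n$ have mean $w$. A Euclidean ball of radius $C$ can be partitioned into at most $\exp(Cw^2/u^2)$ sets of seminorm diameter at most $u$. If a centered Gaussian process on a subset of that ball has $L^2$ increments bounded by the seminorm, then
$$
\mathbb E\sup_{\xi,\tilde\xi}|Z_\xi-Z_{\tilde\xi}|\le Cw\log(en).
$$
The second statement follows from Dudley's integral. Use the first statement for $u\ge w/\sqrt n$, and the volumetric entropy bound $n\log(1+Cw/u)$ for smaller $u$.

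**(F3) Matrix Gaussian series** (Tropp 2015, Theorem 4.1.1). For $n_1\times n_2$ matrices $A_a$ and independent standard normal $\gamma_a$,
$$
\mathbb E\Big\|\sum_a\gamma_aA_a\Big\|\le\Big(2\max\Big\{\Big\|\sum_aA_aA_a^\top\Big\|,\Big\|\sum_aA_a^\top A_a\Big\|\Big\}\log(n_1+n_2)\Big)^{1/2}.
$$
Apply this to each column of $\Delta\in\mathbb R^{d\times q}$ and use (1). It shows that the seminorm $|\Delta|_*=[(\Delta^\top X_i)_{i\le m}]$ has mean at most $C\sqrt{\Lambda L}$.

**(F4) Maurey–Pisier** (Pisier 1986). Let $U,\tilde U$ be independent copies of a centered Gaussian vector. For smooth functions $\Phi_\theta$ and $r\ge1$,
$$
\big\|\sup_\theta|\Phi_\theta(U)-\Phi_\theta(\tilde U)|\big\|_{L^r}\le\frac\pi2\big\|\sup_\theta|\langle\nabla\Phi_\theta(U),\tilde U\rangle|\big\|_{L^r}.
$$

All processes below are continuous in $\theta$, so their suprema are measurable.

## 4 Posterior Replicas as a Common Tool

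Suppose $X=M+R$, where the *revealed part* $M$ and the *residual* $R$ are independent centered Gaussian arrays. Put
$$
H_i=\operatorname{Cov}M_i,\qquad \Sigma_i(\theta)=\tau^2I+\theta^\top(I-H_i)\theta .
$$
Then $\tau^2I\preceq\Sigma_i(\theta)\preceq(q+1)I$. For $J\subseteq[m]$, the posterior mean of the sum over $J$ is
$$
S_J(\theta;M)=\sum_{i\in J}\mathbb E\big[f_\tau(\theta^\top X_i)\mid M\big]=\sum_{i\in J}\mathbb E_Gf\big(\theta^\top M_i+\Sigma_i(\theta)^{1/2}G\big). \tag{2}
$$
The trace of $H_i$ measures how many dimensions of sample $i$ have been revealed. If these traces are small, a short description locates $\theta$ at the resolution of all the $\Sigma_i(\theta)$ at once.

**Lemma 1 (Charts).** Let $J$ be nonempty, let $\ell\ge L$, and suppose $\operatorname{tr}H_i\le\ell$ for $i\in J$. Then $\Theta$ can be partitioned into at most $e^{C\ell L}$ sets, called charts. Each chart has an element $\theta_0$, an invertible $q\times q$ matrix $B$, and a seminorm $|\cdot|_\circ$ on $\mathbb R^{d\times q}\times\mathbb R^{q\times q}$ of mean at most $C\sqrt\ell$, with the following properties. Write
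$$
\Delta=(\theta-\theta_0)B,\quad \xi=(\Delta,\Delta^\top\Delta),\quad W_i=\Sigma_i(\theta_0)^{-1/2},\quad Q_i(\theta)=W_i\Sigma_i(\theta)W_i .
$$
For all $\theta,\tilde\theta$ in the chart and all $i\in J$:

- (a) $|\xi|\le C$ and $\|B^{-1}\Sigma_i(\theta)^{-1/2}\|\le C$;
- (b) $C^{-1}I\preceq Q_i(\theta)\preceq CI$;
- (c) $\|Q_i(\theta)-Q_i(\tilde\theta)\|\le C|\xi-\tilde\xi|_\circ$.

*Proof.* Given $\theta$, consider the union over $i\in J$ of the ellipsoids $\{a:a^\top\Sigma_i(\theta)a\le1\}$. Choose $a_1,\dots,a_q$ in this union so that $B(\theta)=(a_1,\dots,a_q)$ has the largest absolute determinant. By Cramer's rule, every point of the union has coordinates in $[-1,1]$ in this basis. Thus
$$
\|B(\theta)^{-1}\Sigma_i(\theta)^{-1/2}\|\le\sqrt q,\qquad\|B(\theta)^{-1}\|\le C .
$$

Let $a_k$ belong to the ellipsoid with index $i_k$. Let $\Pi_k$ project onto the eigenvectors of $H_{i_k}$ with eigenvalue above $1/2$. Its rank is at most $2\ell$. Since $I-H_{i_k}\succeq(I-\Pi_k)/2$, we have $|(I-\Pi_k)\theta a_k|^2\le2$.

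For each $k$, record $i_k$, together with the cells containing $a_k$ and $\Pi_k\theta a_k$ in fixed partitions into sets of diameter at most one. These vectors have norm at most $\sqrt q/\tau$ and lie in spaces of dimension $q$ and at most $2\ell$. So $e^{C\ell L}$ records suffice. A chart consists of all $\theta$ with a given record. Choose any $\theta_0$ in it, and let $B=B(\theta_0)$ have columns $a_k^0$. Then
$$
|(\theta-\theta_0)a_k^0|\le|\theta(a_k^0-a_k)|+|\theta a_k-\theta_0a_k^0|\le\sqrt q+1+2\sqrt2 .
$$
Also $B^{-1}B(\theta)=I+B^{-1}(B(\theta)-B)$ has norm at most $C$. This proves (a).

The number $|\Sigma_i(\theta)^{1/2}a|$ is the length of $(\tau a,(I-H_i)^{1/2}\theta a)$. By (a),
$$
|\Sigma_i(\theta)^{1/2}a|\le|\Sigma_i(\tilde\theta)^{1/2}a|+|(\theta-\tilde\theta)a|\le|\Sigma_i(\tilde\theta)^{1/2}a|+C|B^{-1}a|\le C|\Sigma_i(\tilde\theta)^{1/2}a|.
$$
This holds for every pair in the chart, which proves (b).

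Finally, put $E_i=B^{-1}W_i$ and $N_i=(I-H_i)\theta_0W_i$. Then $\|E_i\|\le C$, $\|N_i\|\le1$, and
$$
Q_i(\theta)=I+N_i^\top\Delta E_i+E_i^\top\Delta^\top N_i+E_i^\top(\Delta^\top\Delta-\Delta^\top H_i\Delta)E_i .
$$
So (c) holds with
$$
|(\Delta,\Gamma)|_\circ=\|\Gamma\|_F+\max_{i\in J}\|H_i^{1/2}\Delta\|_F+\max_{i\in J}\|N_i^\top\Delta\|_F .
$$
By (F1), its mean is at most $C(\sqrt\ell+\sqrt{\log m})\le C\sqrt\ell$. ∎

**Proposition 1 (Cost of one observation).** Let $X=M+U+R'$ with independent centered Gaussian summands. Put $M'=M+U$, and define $H_i',\Sigma_i'$ from $M'$. Let $J\subseteq[m]$ and $\mathcal C\subseteq\Theta$ be nonempty, let $p>0$, and let $\ell\ge\max(L,\Lambda L/p)$. Suppose that
$$
\operatorname{tr}H_i'\le\ell\quad(i\in J),\qquad \big[(\Sigma_i'(\theta)^{-1/2}\theta^\top U_i)_{i\in J}\big]^2\le p\quad(\theta\in\mathcal C). \tag{3}
$$
Then, for every $r\ge2$,
$$
\Big\|\sup_{\theta\in\mathcal C}\Big|\sqrt{1+S_J(\theta;M')}-\sqrt{1+S_J(\theta;M)}\Big|\Big\|_{L^r}\le CL^{5/2}\sqrt{p(\ell+r)} .
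$$

*Proof.* By (2), $\sqrt{1+S_J(\theta;M')}=\Phi_\theta(M')$ for a smooth deterministic function $\Phi_\theta$. Let $\tilde U$ be an independent copy of $U$. Given $M$, the arrays $M+U$ and $M+\tilde U$ are independent replicas of $M'$, and
$$
1+S_J(\theta;M)=\mathbb E_{\tilde U}\Phi_\theta(M+\tilde U)^2 .
$$
The difference to be bounded is therefore at most the $L^2(\tilde U)$ norm of $\Phi_\theta(M+U)-\Phi_\theta(M+\tilde U)$. Apply Jensen's inequality, and then (F4) conditionally on $M$. It remains to bound the $L^r$ norm of $\sup_{\mathcal C}|Z_\theta|$, where
$$
Z_\theta=\langle\nabla\Phi_\theta(M'),\tilde U\rangle .
$$

Condition on $M'$, so that $Z$ is a Gaussian process, and put $\mu=\max_{i\in J}|M_i'|$. Apply Lemma 1 to the $H_i'$, and restrict $\theta$ to the intersection of $\mathcal C$ with one chart. Define
$$
\psi_i(z,Q)=\mathbb E_Gf\big(W_i^{-1}(z+Q^{1/2}G)\big),\qquad z_i(\theta)=W_i\theta^\top M_i' .
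$$
With each $\psi_i$ evaluated at $(z_i(\theta),Q_i(\theta))$, we have
$$
\Phi_\theta^2=1+\sum_{i\in J}\psi_i,\qquad Z_\theta=\sum_{i\in J}\langle v_i(\theta),W_i\theta^\top\tilde U_i\rangle,\qquad v_i=\frac{\nabla_z\psi_i}{2\Phi_\theta}.
$$

Consider $(z,Q)$ in the convex set where $C^{-1}I\preceq Q\preceq CI$. A partial derivative of order $k\le2$ of the Gaussian density is that density times a polynomial in $G$, of degree at most $2k$ and with bounded coefficients. Since $f^2\le f$, Cauchy–Schwarz gives the first bound below. Splitting the expectation at $|G|^2=CL$ gives the second:
$$
|\partial\psi_i|+|\partial^2\psi_i|\le C\sqrt{\psi_i},\qquad|\partial\psi_i|\le CL\psi_i+C/m .
$$
In particular the vector $v=(v_i)_{i\in J}$ satisfies $|v|\le C$. If every pair $(z_i,Q_i)$ moves at speed at most one, then $|\dot\Phi|/\Phi\le CL$, and hence $|\dot v|\le C+|v||\dot\Phi|/\Phi\le CL$. Integrating along a segment and using Lemma 1 gives
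$$
|v(\theta)-v(\tilde\theta)|\le CL\Big(|\xi-\tilde\xi|_\circ+\max_{i\in J}|(\Delta-\tilde\Delta)^\top M_i'|\Big).
$$

By (3) and Lemma 1(b), $[(W_i\theta^\top\tilde U_i)_i]\le C\sqrt p$. By Lemma 1(a) and $\operatorname{Cov}U\preceq\operatorname{Cov}X$,
$$
[(W_i(\theta-\tilde\theta)^\top\tilde U_i)_i]\le C|\Delta-\tilde\Delta|_* .
$$
So $Z_\theta$ has standard deviation at most $C\sqrt p$, and
$$
\|Z_\theta-Z_{\tilde\theta}\|_{L^2}\le C|\Delta-\tilde\Delta|_*+CL\sqrt p\Big(|\xi-\tilde\xi|_\circ+\max_{i\in J}|(\Delta-\tilde\Delta)^\top M_i'|\Big).
$$
The right side is a seminorm of $\xi-\tilde\xi$. Its mean is at most
$$
C\sqrt{\Lambda L}+CL\sqrt p\,(\sqrt\ell+\sqrt L\,\mu)\le CL^{3/2}\sqrt p\,(\sqrt\ell+\mu).
$$

By (F2), the expected supremum of $|Z|$ on this part of $\mathcal C$ is at most $CL^{5/2}\sqrt p(\sqrt\ell+\mu)$. By (F1), passing to all charts and to the conditional $L^r$ norm adds at most $C\sqrt p(\sqrt{\ell L}+\sqrt r)$. Finally, (F1) gives $\|\mu\|_{L^r}\le C(\sqrt\ell+\sqrt r)$, because $H_i'\preceq I$ and $\operatorname{tr}H_i'\le\ell$. Integrating over $M'$ completes the proof. ∎

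**Remark.** The cost depends on the product $p\ell$. We must therefore reveal the data so that residual dependence falls as fast as the revealed dimension grows. Without symmetry, there are two obstacles. Samples lose variance at different speeds, and an observation can reveal too much about a few of them. Fractional weights will remove the first obstacle, and deferring samples will remove the second.

## 5 Uniform Convergence

**Theorem 1 (Smoothed functions).** With probability at least $1-e^{-L^2}$,
$$
\sup_{\theta\in\Theta}|S(\theta)-\mathbb ES(\theta)|\le CL^9\sqrt{m\Lambda},\qquad
\sup_{\theta\in\Theta}\big|\sqrt{S(\theta)}-\sqrt{\mathbb ES(\theta)}\big|\le e^{C\sqrt{L\log L}}\sqrt\Lambda .
$$
For a homogeneous design, the second bound improves to $CL^7\sqrt\Lambda$.

*Proof.* Fix $b\ge2$, to be chosen at the end, and set
$$
\varepsilon=\frac1L,\qquad p_t=(q+1)\Lambda e^{-\varepsilon t/2},\qquad \ell_t=\frac{2bq(q+1)L\Lambda}{p_t}.
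$$
Then $\ell_t\ge\max(L,\Lambda L/p_t)$. Let $T$ be the first integer with $p_T\le\tau^2/(q+1)$, so that $2\le T\le CL^2$.

For a splitting $X=M+R$, define the weights $D_i(\theta)=\Sigma_i(\theta)^{-(1-\varepsilon)/2}$. Since $\tau^{2\varepsilon}\ge e^{-2}$,
$$
\Sigma_i^{-1}\preceq e^2D_i^2,\qquad D_i\Sigma_iD_i\preceq(q+1)I. \tag{4}
$$

*Step 1: States.* A state at time $t$ consists of a nonempty set $J\subseteq[m]$, a cell $\mathcal C\subseteq\Theta$, and a finite list of noisy linear observations of $X$ with deterministic coefficients. Let $M$ be the conditional mean of $X$ given these observations, and let $R=X-M$. We require
$$
\big[(D_i(\theta)\theta^\top R_i)_{i\in J}\big]^2\le p_t\quad(\theta\in\mathcal C),\qquad \operatorname{tr}H_i\le\ell_t\quad(i\in J). \tag{5}
$$
The root has $t=0$, $J=[m]$, $\mathcal C=\Theta$ and no observations. It satisfies (5), because $\|\theta D_i(\theta)\|^2\le q+1$ and $[X]^2=\nu$.

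We build a finite tree of states. Every choice depends only on covariances, so the tree is deterministic. The observations are auxiliary variables used only in the proof.

*Step 2: One observation.* Take a state at time $t<T$ and write $p=p_t$. Intersect its cell with the charts of Lemma 1. Use (F2) to refine these sets into pieces on which
$$
|\xi-\tilde\xi|_\circ\le c\varepsilon,\qquad|\Delta-\tilde\Delta|_*\le c\varepsilon\sqrt p, \tag{6}
$$
where $c>0$ is a small constant depending on $q$. The number of pieces is at most
$$
\exp\big(C\ell_tL+C\ell_tL^2+C\Lambda L^3/p\big)\le\exp(C\ell_tL^2).
$$
For each nonempty piece, choose an element $\bar\theta$ and observe
$$
Y=V+\sqrt p\,\zeta,\qquad V=(D_i(\bar\theta)\bar\theta^\top R_i)_{i\in J},
$$
where $\zeta$ is fresh standard Gaussian noise. Put $U=\mathbb E[R\mid Y]$ and $R'=R-U$. Then $M,U,R'$ are independent. Primes will refer to the new conditional mean $M'=M+U$.

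Represent $R=\Xi g$ and $V=Ag$ with $g$ standard Gaussian. Then $\|\Xi\|^2\le\nu$. By (5) and (4), $\|A\|^2\le p$ and $\operatorname{tr}A^\top A\le q(q+1)|J|$. The conditional covariance of $g$ given $Y$ is $\Omega=(I+A^\top A/p)^{-1}$, which satisfies
$$
\Omega\succeq I/2,\qquad A\Omega A^\top\preceq(p/2)I,\qquad I-\Omega\preceq A^\top A/p .
$$
These three inequalities give, in order,
$$
\Sigma_i'(\theta)\succeq\tfrac12\Sigma_i(\theta),\qquad
\big[(D_i(\bar\theta)\bar\theta^\top R_i')_{i\in J}\big]^2\le\frac p2,\qquad
\sum_{i\in J}\operatorname{tr}\operatorname{Cov}U_i\le\frac{q(q+1)\Lambda|J|}{p}. \tag{7}
$$

*Step 3: Residual dependence decreases.* Let $\theta$ lie in the piece. By (6), (7) and Lemma 1(b,c),
$$
\Sigma_i'(\theta)\succeq\tfrac12(1-Cc\varepsilon)\Sigma_i(\bar\theta).
$$
The function $x\mapsto x^{1-\varepsilon}$ is operator monotone, so
$$
\|D_i'(\theta)D_i(\bar\theta)^{-1}\|^2\le2^{1-\varepsilon}(1+Cc\varepsilon).
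$$
Lemma 1(a) and (4) give $\|B^{-1}D_i(\bar\theta)\|\le C$. Together with (6) and (7), this yields
$$
\big[(D_i(\bar\theta)\theta^\top R_i')_{i\in J}\big]\le\sqrt{p/2}+C|\Delta-\bar\Delta|_*\le\sqrt{p/2}\,(1+Cc\varepsilon).
$$
The constants in this step do not depend on $c$. Since $\log2>1/2$, a small enough $c$ gives
$$
\big[(D_i'(\theta)\theta^\top R_i')_{i\in J}\big]^2\le2^{-\varepsilon}(1+Cc\varepsilon)^3p\le p_{t+1}. \tag{8}
$$

*Step 4: Advancing and deferring.* Define
$$
J''=\{i\in J:\operatorname{tr}\operatorname{Cov}U_i>bq(q+1)\Lambda/p\},\qquad J'=J\setminus J'' .
$$
By (7), $|J''|\le|J|/b$. The piece becomes the cell of up to two new states.

- The *advanced* state has time $t+1$, samples $J'$, and the additional observation $Y$. It satisfies (5), by (8) and because $\ell_{t+1}-\ell_t\ge\varepsilon\ell_t/2=bq(q+1)\Lambda/p$.
- If $J''$ is nonempty, the *deferred* state has time $t$, samples $J''$, and only the old observations. It inherits (5).

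The passage from $S_{J'}(\theta;M)$ to $S_{J'}(\theta;M')$, for $\theta$ in the piece, is called a *transition* at time $t$.

A state at time $T$ has a single final transition, which reveals everything: $U=R$ and $J'=J$. Here (5) gives $\theta^\top(I-H_i)\theta\preceq(q+1)p_TI\preceq\tau^2I$. So again $\Sigma_i'=\tau^2I\succeq\Sigma_i/2$ on the cell, and $\operatorname{tr}H_i'=d\le\ell_{T+1}$.

A path from the root has at most $T$ advances and at most $\log m/\log b\le2L$ deferrals. The tree is therefore finite.

*Step 5: All transitions are small.* In every transition at time $t$ we have $\operatorname{Cov}U\preceq\operatorname{Cov}R$ and $(\Sigma_i')^{-1}\preceq2e^2D_i^2$. By (5), Proposition 1 applies to the samples $J'$, with $p=2e^2p_t$ and $\ell=\ell_{t+1}$.

A transition at time $t$ is specified by a word of advances and deferrals, and by one piece at each state on its path. There are at most $2^{T+2L+1}$ words. The sum of $\ell_s$ over the states of a path is at most $CL\ell_t$: the advances contribute a geometric series, and there are at most $2L$ deferrals. Hence there are at most $\exp(C_1\ell_tL^3)$ transitions at time $t$.

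Apply Proposition 1 with $r=(C_1+1)\ell_tL^3$, then Markov's inequality and a union bound. Recall that $p_t\ell_t=2bq(q+1)L\Lambda$. Outside an event of probability at most $(T+1)e^{-L^4}\le e^{-L^2}/3$, every transition satisfies
$$
\Big|\sqrt{1+S_{J'}(\theta;M')}-\sqrt{1+S_{J'}(\theta;M)}\Big|\le\delta:=CL^{9/2}\sqrt{b\Lambda} \tag{9}
$$
for all $\theta$ in its cell.

*Step 6: Summation.* Fix $\theta$. At each state, follow the piece containing $\theta$ to both of its children. Perform the resulting transitions one at a time, parents first. Each replaces the posterior mean of one group of samples by a finer one. The sum of the current posterior means over all samples starts at $\mathbb ES(\theta)$ and ends at $S(\theta)$.

The transitions form chains of consecutive advances. A chain has at most $T+1$ transitions and starts at most $T$ deferred chains. Thus at most $T^j$ chains are reached by $j$ deferrals, and each has at most $m/b^j$ samples.

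By (9), a transition changes the total by at most $2\delta\sqrt{1+|J'|}\le3\delta\sqrt{|J'|}$. With $b=4T^2$,
$$
|S(\theta)-\mathbb ES(\theta)|\le3\delta(T+1)\sqrt m\sum_{j\ge0}\big(T/\sqrt b\big)^j\le CL^9\sqrt{m\Lambda}.
$$

For the second bound, note that adding a common nonnegative term under both square roots in (9) can only reduce their difference. Each transition therefore changes the square root of one plus the total by at most $\delta$. So
$$
\Big|\sqrt{1+S(\theta)}-\sqrt{1+\mathbb ES(\theta)}\Big|\le2\delta(T+1)T^{\log m/\log b}.
$$
Choosing $\log b=\sqrt{L\log L}$ proves the second bound. Removing the ones under the roots costs at most one.

Finally, suppose the design is homogeneous. By induction on $t$, we have $J=[m]$, the weights $D_i(\bar\theta)$ do not depend on $i$, and the joint law of the samples and observations is invariant under the transitive group. All $\operatorname{Cov}U_i$ are then equal, so by (7) no sample is deferred. There is only one chain. Taking $b=2$ gives $(T+1)\delta\le CL^7\sqrt\Lambda$. ∎

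The smoothing scale enters only through its logarithm, so it can be removed.

**Theorem 2 (Uniform convergence under arbitrary Gaussian dependence).** Let $\eta\in(0,1)$ and $L=3+\log(m/\eta)$. For every design, with probability at least $1-\eta$,
$$
\sup_{h\in\mathcal H_q}|P_mh-Ph|\le CL^9\sqrt{\frac{\kappa+\nu}m}, \tag{10}
$$
$$
\sup_{h\in\mathcal H_q}\big|\sqrt{P_mh}-\sqrt{Ph}\big|\le e^{C\sqrt{L\log L}}\sqrt{\frac{\kappa+\nu}m}. \tag{11}
$$
For a homogeneous design, the prefactor in (11) can be replaced by $CL^7$.

*Proof.* Write $h(x)=F(\theta^\top x)$, where $F$ applies the thresholds and then $\beta$. Partition $\mathbb R$ by the points $j/m$ with $|j|\le m^2$. Let $I_k$ be the closed $1/m$-neighborhood of the interval containing $t_k$, and put
$$
\mathcal B=\{z:z_k\in I_k\text{ for some }k\},\qquad f^-=F\mathbf 1_{\mathcal B^c},\qquad f^+=f^-+\mathbf 1_{\mathcal B}.
$$
These functions depend only on $\beta$ and the intervals, so there are at most $Cm^{2q}$ of them.

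If $|z-z'|_\infty<1/m$, then $f^-(z')\le F(z)\le f^+(z')$. With $\tau=m^{-2}$, Chebyshev's inequality gives
$$
f^-_\tau-q/m^2\le F\le f^+_\tau+q/m^2 .
$$
Each coordinate of $\theta^\top X_1+\tau G$ is $\mathcal N(0,1+\tau^2)$, so $\mathbb E(f_\tau^+-f_\tau^-)(\theta^\top X_1)\le C/m$.

Thus $mP_mh$ lies, up to an additive constant, between two sums of the form $S(\theta)$ whose expectations are within $C$ of $mPh$. Apply Theorem 1 to all the functions $f^\pm$, with a large constant multiple of $L$, and take a union bound. The additive constants are absorbed because $\Lambda\ge1$. ∎

## 6 Neither Norm Can Be Dropped

**Theorem 3 (Lower bounds).** Let $j$ divide $m$.

1. There is a design with $\kappa=dj$ and $\nu=j$ such that, for an absolute constant $c>0$,
$$
\mathbb E\sup_{h\in\mathcal H_1}|P_mh-Ph|\ge c\min\big(1,\sqrt{\kappa/m}\big).
$$
2. Let $d\ge2$ be a power of two, and let $k$ be an integer with $1\le k\le\min\{m/j,\,d(d-1)/2\}$. There is a design with $\kappa=dj$ and $\nu=kj$ such that, almost surely,
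$$
\sup_{h\in\mathcal H_1}|P_mh-Ph|\ge\frac\nu{2m},\qquad\sup_{h\in\mathcal H_2}\big|\sqrt{P_mh}-\sqrt{Ph}\big|\ge\sqrt{\frac\nu m}.
$$

*Proof.* For part 1, take $n=m/j$ independent standard Gaussian vectors $g_1,\dots,g_n$ and repeat each $j$ times. This design has the stated norms. The halfspace $\{x:\langle x,\sum_ag_a\rangle>0\}$ has Gaussian measure $1/2$. By conditioning on $g_1$, its expected empirical measure is
$$
\Pr\big(\sqrt{n-1}\,\gamma<|g_1|\big)\ge\tfrac12+c\min\big(1,\sqrt{d/n}\big),
$$
where $\gamma$ is an independent standard normal variable. Finally, $d/n=\kappa/m$.

For part 2, consider the tensor products of $\log_2d$ matrices from the list
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
$$
They are $d^2$ orthogonal matrices, and they form an orthogonal basis for the trace inner product. Each is symmetric or antisymmetric, so exactly $d(d-1)/2$ are antisymmetric. Choose $k$ antisymmetric ones, $O_1,\dots,O_k$.

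In the first design, replace $g_1,\dots,g_k$ by $O_1g,\dots,O_kg$, where $g$ is a new standard Gaussian vector. Since $\mathbb E\langle O_ag,O_{a'}g\rangle=d\,\mathbf 1\{a=a'\}$, the expected Gram matrix is unchanged. By (1), $\nu=kj$.

By antisymmetry, these $kj$ samples are all orthogonal to $g$. The slab $\{x:-t<\langle x,g/|g|\rangle\le0\}$ therefore has empirical measure at least $\nu/m$, while its Gaussian measure tends to zero with $t$. It belongs to $\mathcal H_2$ and is the difference of two nested halfspaces. Both bounds follow. ∎

Up to constant factors and rounding, these examples cover the whole feasible range $\kappa/d\le\nu\le\min(d\kappa,m)$. Thus $\kappa+\nu$ is, up to logarithms, the sample size at which uniform convergence holds for all designs with given bounds on the two norms. The rate in (10) is optimal in $\Lambda$ up to logarithms. The rate in (11) is optimal in each norm separately, up to its prefactor.

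**Remark (Two moments are not enough).** Take the $2d^2$ samples $\pm Og$, where $O$ ranges over all the tensor products above. Their mean is zero. Because the matrices form an orthogonal basis, their covariance is exactly $(|g|^2/d)I$, which approaches $I$ as $d$ grows. Yet a fraction $(d-1)/(2d)$ of the samples lies on the hyperplane $g^\perp$.

## 7 Implications for Learning

Throughout this section, $L=3+\log(m/\eta)$.

**Corollary 1 (Empirical risk minimization).** Let the labels be $h^*(X_i)$ with $h^*\in\mathcal H_q$, and let $\mathcal H\subseteq\mathcal H_q$. With probability at least $1-\eta$:

- every minimizer of the training error over $\mathcal H$ has test error within $CL^9\sqrt{\Lambda/m}$ of the best in $\mathcal H$;
- every $h\in\mathcal H$ with zero training error has test error at most $e^{C\sqrt{L\log L}}\Lambda/m$, and at most $CL^{14}\Lambda/m$ if the design is homogeneous.

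*Proof.* The loss $\mathbf 1\{h\ne h^*\}$ belongs to $\mathcal H_{2q}$. Apply Theorem 2. ∎

The class $\mathcal H$ may ignore coordinates that $h^*$ uses. This covers probit label noise that is itself correlated across samples, provided the noise coordinate is included in the design.

**Corollary 2 (One feature at a time).** Let $k_a$ be the operator norm of the $m\times m$ covariance of feature $a$ across the samples. Then $\Lambda\le2\sum_ak_a$. In particular, if every row and every column of a jointly Gaussian data matrix is standard normal, then (10) holds with $\kappa+\nu\le2d$.

*Proof.* We have $k_a=\|A_a\|^2$. Apply the triangle inequality in (1). ∎

Dependence between different features of different samples does not enter this bound. For example, suppose each sample looks up $d$ distinct entries in a shared pool of independent standard normal attributes, and each attribute occurs at most $k$ times in any one column. Then $\Lambda\le2dk$ for every lookup pattern, whereas $d\nu$ can be as large as $d^2k$.

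**Corollary 3 (Data augmentation).** Let a finite group $\mathcal G$ act on $\mathbb R^d$ by an orthogonal representation $\pi$. Let $\omega$ be the largest ratio of multiplicity to dimension among the complex irreducible components of $\pi$. Augment $n$ independent standard Gaussian vectors $g_a$ to the $m=n|\mathcal G|$ samples $\pi(\gamma)g_a$. With probability at least $1-\eta$,
$$
\sup_{h\in\mathcal H_q}\big|\sqrt{P_mh}-\sqrt{Ph}\big|\le CL^7\sqrt{\frac{1+\omega}n}.
$$

*Proof.* Permuting the $g_a$ and multiplying $\gamma$ on the right preserve the law, so the design is homogeneous. By (1), $\nu=|\mathcal G|$. The expected Gram matrix is block diagonal with blocks $(\chi(\gamma^{-1}\gamma'))_{\gamma,\gamma'}$, where $\chi$ is the character of $\pi$. Convolution with an irreducible character $\chi_\rho$ is $|\mathcal G|/\dim\rho$ times an orthogonal projection, and distinct $\rho$ give orthogonal ranges. Hence $\kappa=|\mathcal G|\omega$. Apply Theorem 2. ∎

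The hypotheses in Corollary 3 need not be invariant. If $\mathcal G$ permutes the coordinates transitively, then $\pi$ is contained in the regular representation and $\omega\le1$. For such a group of size polynomial in $d$, abelian or not, polylogarithmically many original examples give uniform convergence over all halfspaces. Without augmentation, Theorem 3 shows that order $d$ examples are needed.

## 8 Limitations and Conclusion

The results assume joint Gaussianity and a common marginal. Hypotheses and labels must depend on a fixed number of linear projections. The logarithmic powers are not optimized, and for nonhomogeneous designs the fast rate carries a subpolynomial factor.

The lower bounds concern the worst design with given norms, and an individual design may behave better. When $\nu\gg\kappa$, we do not determine whether the contribution of $\nu$ to the additive deviation (10) is $\nu/m$ or $\sqrt{\nu/m}$. This gap affects neither the threshold for convergence nor the optimality of (11).

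Within this model, the worst-case sample size for uniform convergence is $\kappa+\nu$ up to logarithms. Alignment between samples is paid for through $\kappa$. All remaining dependence contributes the additive term $\nu$ and is not multiplied by the dimension.

## References

Bandeira, A. S.; Boedihardjo, M. T.; and van Handel, R. 2023. Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.

Chen, W.-K.; Dafnis, N.; and Paouris, G. 2015. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics* 280.

Cohen, M. B.; and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. *STOC*.

Dagan, Y.; Daskalakis, C.; Dikkala, N.; and Jayanti, S. 2019. Learning from weakly dependent data under Dobrushin's condition. *COLT*.

Dirksen, S.; Jung, H. C.; and Rauhut, H. 2020. One-bit compressed sensing with partial Gaussian circulant matrices. *Information and Inference* 9. arXiv:1710.03287.

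Dirksen, S.; and Stollenwerk, A. 2018. Fast binary embeddings with Gaussian circulant matrices: improved bounds. *Discrete & Computational Geometry* 60. arXiv:1608.06498.

El Alaoui, A.; and Montanari, A. 2022. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23.

Janson, S. 2004. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24.

Krahmer, F.; Mendelson, S.; and Rauhut, H. 2014. Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics* 67.

Ledoux, M.; and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.

Mohri, M.; and Rostamizadeh, A. 2008. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*.

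Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206.

Simchowitz, M.; Mania, H.; Tu, S.; Jordan, M. I.; and Recht, B. 2018. Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.

Tropp, J. A. 2015. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.

Usunier, N.; Amini, M.-R.; and Gallinari, P. 2005. Generalization error bounds for classifiers trained with interdependent data. *NeurIPS*.

Vapnik, V. N.; and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16.

Yu, B. 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.

Zhang, X. 2026. The label defines the timescale: trait–state limits of temporal-aggregate learning. arXiv:2608.01587.

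Ziemann, I.; and Tu, S. 2022. Learning with little mixing. *NeurIPS*.

Ziemann, I.; Tu, S.; Pappas, G. J.; and Matni, N. 2024. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. *ICML*.
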